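\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the tradeoff between entanglement\\ and copy complexity for state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device that holds only a few copies of a quantum state at once needs more copies in total to learn it. Chen, Li, and Liu showed that, in a range of parameters, learning a $d$-dimensional state to trace norm error $\eps$ from batches of $t$ copies takes $\widetilde\Theta(d^3/(\sqrt t\,\eps^2))$ copies. Later work removed the logarithms and extended the range to all $t\le d^2$.

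We give a short, self-contained proof of both bounds in this sharp form. The lower bound holds against adaptive protocols and for every constant success probability.

The lower bound rests on two applications of Cauchy--Schwarz to sums of swaps and one integration by parts over the unitary group. The upper bound rests on a Gaussian change of variables and a union bound over decreasing subsequences. No representation theory, random matrix estimate, or entropy inequality is used.
\end{abstract}

\section{Introduction}

Quantum memory is scarce, so it matters how much a learner gains from each additional copy of a state that it can store. The basic test case is state tomography. The learner receives $n$ copies of a $d$-dimensional mixed state $\rho$ and must output $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\eps$. If all copies can be measured together, the copy complexity is $\Theta(d^2/\eps^2)$ \cite{HHJWY,OW16}. If they must be measured one by one, it is $\Theta(d^3/\eps^2)$ \cite{KRT,CHLLS}.

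Chen, Li, and Liu \cite{CLL} found the curve joining these endpoints. For measurements on $t$ copies at a time, they proved that $\widetilde O(d^3/(\sqrt t\,\eps^2))$ copies suffice when $t\le\min(d^2,(\sqrt d/\eps)^{0.2})$. They also proved that, for small $\eps$, large $d$, and $t\le\eps^{-0.1}$, a protocol with $o(d^3/(\sqrt t\,\eps^2))$ copies succeeds with probability $o(1)$. The rate is now known up to constants for every $t$ \cite{PSW,PSTW,KLMR,NZ}. Yet the known proofs of the lower bound all take a long route through a truncated Gaussian prior. Each also obtains the factor $\sqrt t$ from a many-copy structure, either Young diagrams or symmetric subspaces of about $\sqrt t$ copies. This leads us to ask:

\begin{center}
\emph{How little machinery does the $\sqrt t$ tradeoff require?}
\end{center}

\paragraph{Our results.} We prove the following two theorems from first principles. Throughout,
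\[
\kappa=\min(\sqrt t,\,d).
\]

\begin{theorem}[upper bound, see Theorem~\ref{thm:upper}]
For every $t$, a nonadaptive protocol using $t$-entangled measurements and $O\big(\frac{d^3}{\kappa\eps^2}\log\frac1\delta\big)$ copies learns any state to trace norm error $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[lower bound, see Theorem~\ref{thm:lower}]
For every $t$, $d\ge2$, and $\eps\le1/12$, an adaptive protocol using $t$-entangled measurements needs $\Omega\big(\frac{d^3}{\kappa\eps^2}\big)$ copies to reach error $\eps$ with probability $0.01$. With $o\big(\frac{d^3}{\kappa\eps^2}\big)$ copies, its worst-case success probability is $o(1)$.
\end{theorem}

Since $\kappa\le\sqrt t$, with equality for $t\le d^2$, these statements contain both main theorems of \cite{CLL}. The rates are known, and our contribution is the proof.

\paragraph{Our techniques.} As in \cite{CLL}, the information in one outcome is governed by $\tr G^2$, where $G$ is the sum of the one-copy marginals of a state on $t$ copies. We observe that the eigenvalues of $G$ above $\sqrt t$ are controlled by the sum of the swaps of one copy with all the others. The second moment of that sum takes one line to compute.

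To turn this into a lower bound, we draw the state from a single unitary orbit. An orbit has no boundary and all its members have the same spectrum, so nothing has to be truncated. One integration by parts bounds the correlation between the state and any estimate of it.

For the upper bound, we compute the Laplace transform of a Gaussian measurement exactly. Its first two Taylor coefficients give an unbiased estimator and its variance.

\subsection{Related work}

\paragraph{Lower bounds.} The proof in \cite{CLL} expands $\rho^{\otimes t}$ around the maximally mixed state and follows the posterior distribution, as in \cite{CHLLS}. The two works closest to ours both use Fisher information instead.

Keskin, Luo, Majid, and Radzihovsky \cite{KLMR} bound the Fisher information of a batch using two Schur--Weyl estimates from \cite{CLL}. They conclude with a log-Sobolev inequality for a truncated Gaussian prior, Gaussian concentration, Anderson's inequality, and Fano's inequality. Our Lemma~\ref{lem:score} uses their centered formula for the score, whose two-copy antecedent they credit to \cite{ZH}, together with the standard chain rule.

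Nayak and Zhou \cite{NZ} prove a more general, rank-dependent theorem without explicit representation theory. They dominate occupation numbers by sums of symmetric subspace projectors on about $\sqrt t$ copies. They then apply the van Trees inequality to a smoothly truncated Gaussian prior in local coordinates for the support, and pass to expected loss by confidence amplification. Both \cite{KLMR} and \cite{NZ} state their theorems for success probability $2/3$, and both treat large $t$ through quantum Fisher information.

We replace both halves of these arguments. Lemma~\ref{lem:swap} involves only pairs of copies and yields the batch bound for all $t$. Lemma~\ref{lem:correlation}, followed by Markov's inequality, is the whole passage from Fisher information to success probability. To our knowledge, these two arguments are new for this problem. The second is in the spirit of the van Trees inequality \cite{GL}, which has been used with group symmetry in \cite{BGK,Wahl}. Our hard distribution is the familiar one from \cite{OW15,HHJWY}. The sums of swaps are Jucys--Murphy elements up to relabeling, and their $\sqrt t$ scale is well known \cite{Biane}.

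\paragraph{Upper bounds.} The algorithm of \cite{CLL} controls the bias of Keyl's measurement by a multistage reduction to nearly maximally mixed states. Pelecanos, Spilecki, and Wright \cite{PSW} removed the bias and obtained the sharp rate by averaging. With Tang \cite{PSTW}, they gave a simpler estimator that performs weak Schur sampling, purifies into a register with one dimension per row of the observed diagram, and runs pure state tomography. They also relate this approach to the pretty good measurement. Nayak and Zhou \cite{NZ} average unbiased estimates from a Gaussian joint measurement.

Our measurement is a Gaussian form of the one in \cite{PSTW}, and the idea of using the smallest admissible rank is theirs. We claim no priority for the measurement, its variance, or the bound on its rank. Section~\ref{sec:upper} is a short derivation of these facts, and its details may overlap with the analysis in \cite{NZ}. Its change of variables is the classical computation of the Wishart Laplace transform. Commutation with tensor powers was used in place of Schur--Weyl duality in \cite{GML}; see also \cite{LT} for unrestricted tomography without representation theory. Lemma~\ref{lem:rank} is usually derived from the RSK correspondence. We use Seidenberg's labeling \cite{Sei}, a triangularity argument of a kind familiar in invariant theory (compare \cite{BR}), and the first moment bound from Ulam's problem \cite{Ham}.

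\subsection{Discussion and open problems}

\paragraph{Low rank.} We treat the problem of \cite{CLL}, which has no rank promise. It would be interesting to prove the rank-dependent theorem of \cite{NZ} equally briefly.

\paragraph{Success probability.} Our bound on the success probability decays polynomially, because it comes from a second moment. We have not optimized its exponent or any of the constants.

\section{Technical overview}

\subsection{Basic setup}

A state is a positive semidefinite (PSD) matrix of trace one. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. A POVM is a family of PSD matrices $M_z$ with $\int M_z\,\mathrm dz=I$ for some measure $\mathrm dz$. On the state $\tau$, its outcome has density $\tr(M_z\tau)$.

A \emph{$t$-entangled protocol with $n$ copies} proceeds in rounds. In round $j$ it applies a POVM to $t_j\le t$ fresh copies and keeps only the classical outcome. The POVM and $t_j$ may depend measurably on earlier outcomes and on private randomness, subject to $\sum_jt_j\le n$. At the end the protocol outputs a state $\widehat\rho$.

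\subsection{Learning algorithm}

Each batch yields an integer $r$ and a $d\times r$ matrix $\Gamma$. We show that $\Gamma\Gamma^\dagger-rI$ has mean $t\rho$ and total variance at most $d^2\,\E r+2dt$. We then show that $r$ is stochastically dominated by the length of the longest strictly decreasing subsequence of a random word of length $t$. Hence $\E r=O(\sqrt t)$, and averaging over batches gives the claimed rate.

\subsection{Lower bound}

A measurement decomposes $\rho^{\otimes t}$ into a mixture of states, one per outcome. Up to a rescaling of order $d$, the gradient of the log-likelihood is $G-t\rho$, where $G$ is the sum of the marginals of the observed component. Its mean square is $O(\kappa)$ per copy, and these contributions add over adaptive rounds.

We take $\rho=(I+6\eps X)/d$, where $X$ is a random rotation of a balanced sign matrix. An accurate estimate yields a matrix $A$ with $\|A\|\le1$ and $\tr(AX)\ge d/3$. On the other hand, integration by parts gives $\E[(\tr AX)^2]=O(1+\kappa n\eps^2/d)$ for any such $A$ computed from the outcomes. Comparing the two gives $n=\Omega(d^3/(\kappa\eps^2))$.

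\section{Linear algebra basics}

Fix an orthonormal basis $\mathcal B$ of the $d^2$-dimensional real space of Hermitian $d\times d$ matrices. For any matrix $X$,
\begin{equation}\label{eq:basis}
\sum_{B\in\mathcal B}BXB=\tr(X)I,\qquad\text{and in particular}\qquad\sum_{B\in\mathcal B}B^2=dI.
\end{equation}
Indeed, $\sum_BBXB^\dagger$ is the same for all orthonormal bases of $\C^{d\times d}$, and it equals $\tr(X)I$ for the matrix units $E_{ab}=e_ae_b^\dagger$.

On $(\C^d)^{\otimes t}$, let $A_i$ denote the matrix $A$ acting on copy $i$. For $i\ne j$, the swap of copies $i$ and $j$ is $F_{ij}=\sum_{a,b}(E_{ba})_i(E_{ab})_j$, in any orthonormal basis $e_1,\dots,e_d$. Expanding in an eigenbasis of a state $\rho$ gives, for distinct $i,j,k$,
\begin{equation}\label{eq:cycles}
\tr(\rho^{\otimes t}F_{ij})=\tr\rho^2,\qquad\tr(\rho^{\otimes t}F_{ij}F_{ik})=\tr\rho^3.
\end{equation}
For a state $\tau$, we use Cauchy--Schwarz in the form
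\begin{equation}\label{eq:cs}
|\tr(\tau A^\dagger C)|^2\le\tr(\tau A^\dagger A)\,\tr(\tau C^\dagger C).
\end{equation}

\begin{fact}\label{fact:commute}
If $S$ commutes with $U^{\otimes t}$ for all unitary $U$, then it commutes with $A^{\otimes t}$ for all Hermitian $A$.
\end{fact}
\begin{proof}
Work in an eigenbasis of $A$. The commutator $[S,\diag(x_1,\dots,x_d)^{\otimes t}]$ is a polynomial in $x\in\C^d$. It vanishes whenever $|x_1|=\dots=|x_d|=1$, so it vanishes identically.
\end{proof}

\section{Learning arbitrary states}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $t\ge1$, $0<\eps\le1$, and $0<\delta\le1/2$. There is a nonadaptive $t$-entangled protocol with $O(d^3\log(1/\delta)/(\kappa\eps^2))$ copies that, for every state $\rho$, outputs a state $\widehat\rho$ satisfying $\|\widehat\rho-\rho\|_1\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\subsection{The measurement}

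For $1\le r\le d$ and $\Gamma\in\C^{d\times r}$, write $W=\Gamma\Gamma^\dagger$. Let $\gamma_r$ be the standard complex Gaussian distribution on $\C^{d\times r}$, with density $\pi^{-dr}e^{-\tr W}$. Define
\[
S_r=\int W^{\otimes t}\,\mathrm d\gamma_r(\Gamma).
\]
Let $S_r^+$ be the pseudoinverse of $S_r$, let $Q_r$ be the projector onto its range, and put $Q_0=0$.

A vector $v$ lies in $\ker S_r$ exactly when $(\Gamma^\dagger)^{\otimes t}v=0$ for almost every $\Gamma$, and hence, by continuity, for every $\Gamma$. Therefore
\begin{equation}\label{eq:range}
\operatorname{range}Q_r=\operatorname{span}\{\Gamma^{\otimes t}y:\ \Gamma\in\C^{d\times r},\ y\in(\C^r)^{\otimes t}\}.
\end{equation}
In particular, $Q_0\preceq Q_1\preceq\dots\preceq Q_d=I$.

By unitary invariance of $\gamma_r$ and Fact~\ref{fact:commute}, $S_r$ commutes with $A^{\otimes t}$ for every Hermitian $A$. It therefore commutes with each $S_{r'}$, which is an average of such matrices. Both properties pass to $Q_r$ and $S_r^+$, which are functions of $S_r$.

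\begin{definition}[Gaussian POVM]
Let $T_r=(Q_r-Q_{r-1})S_r^+$. The Gaussian POVM has outcomes $(r,\Gamma)$, with $1\le r\le d$ and $\Gamma\in\C^{d\times r}$, and elements $T_rW^{\otimes t}\,\mathrm d\gamma_r(\Gamma)$.
\end{definition}

This is a POVM. Each element is a product of commuting PSD matrices, and
\begin{equation}\label{eq:complete}
T_rS_r=Q_r-Q_{r-1},\qquad\text{so}\qquad\sum_{r=1}^dT_rS_r=I.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} \emph{Input:} $m$ batches $\rho^{\otimes t}$.
\begin{enumerate}
\item Apply the Gaussian POVM to each batch, obtaining $(r_1,\Gamma_1),\dots,(r_m,\Gamma_m)$.
\item Form $\bar\rho=\frac1{mt}\sum_{j=1}^m(\Gamma_j\Gamma_j^\dagger-r_jI)$.
\item Output a state closest to $\bar\rho$ in trace norm.
\end{enumerate}
\end{minipage}}
\end{center}

In the next two lemmas, $(r,\Gamma)$ is the outcome of the Gaussian POVM on $\rho^{\otimes t}$.

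\subsection{Mean and variance}

\begin{lemma}\label{lem:variance}
The matrix $Y=W-rI$ satisfies $\E Y=t\rho$ and $\E\|Y-t\rho\|_F^2\le d^2\,\E r+2dt$.
\end{lemma}
\begin{proof}
Let $H\prec I$ be Hermitian and put $A=(I-H)^{-1/2}$. The measure $\det(I-H)^re^{\tr(HW)}\,\mathrm d\gamma_r$ is Gaussian, with independent columns of covariance $A^2$. That is, it is the image of $\gamma_r$ under $\Gamma\mapsto A\Gamma$. Hence
\[
\int\det(I-H)^re^{\tr(HW)}\,W^{\otimes t}\,\mathrm d\gamma_r=A^{\otimes t}S_rA^{\otimes t}=S_r(A^2)^{\otimes t}.
\]
Multiply by $T_r$, sum over $r$ using \eqref{eq:complete}, and take the trace against $\rho^{\otimes t}$. This gives
\begin{equation}\label{eq:laplace}
\E\Big[\det(I-H)^r\,e^{\tr(HW)}\Big]=\Big(\tr\big[\rho(I-H)^{-1}\big]\Big)^t.
\end{equation}

Now take $H=xB$ with $B\in\mathcal B$, and expand at $x=0$. We may differentiate under the expectation because the outcome density is a polynomial times a Gaussian. Since $\log\det(I-xB)=-x\tr B-x^2/2+O(x^3)$, the left side of \eqref{eq:laplace} is
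\[
1+x\,\E\tr(BY)+\frac{x^2}2\,\E\big[(\tr BY)^2-r\big]+O(x^3).
\]
The right side is
\[
1+xt\tr(\rho B)+\frac{x^2}2\big[2t\tr(\rho B^2)+t(t-1)(\tr\rho B)^2\big]+O(x^3).
\]
The linear terms give $\E Y=t\rho$. The quadratic terms give $\operatorname{Var}(\tr BY)\le\E r+2t\tr(\rho B^2)$. Sum over $B\in\mathcal B$ and use \eqref{eq:basis}.
\end{proof}

\subsection{Bounding the rank}

\begin{lemma}\label{lem:rank}
For every state $\rho$, we have $\E r\le5\sqrt t$.
\end{lemma}
\begin{proof}
Work in a basis where $\rho=\diag(\alpha_1,\dots,\alpha_d)$. For a word $w\in[d]^t$, let $e_w=e_{w_1}\otimes\dots\otimes e_{w_t}$ and $\alpha_w=\prod_i\alpha_{w_i}$. Let $\operatorname{lds}(w)$ be the length of the longest strictly decreasing subsequence of $w$. We claim that for $1\le k\le d$,
\begin{equation}\label{eq:dominate}
\Pr[r\le k]=\tr(\rho^{\otimes t}Q_k)\ \ge\sum_{w:\,\operatorname{lds}(w)\le k}\alpha_w.
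\end{equation}

The equality follows from \eqref{eq:complete}. For the inequality, fix $w$ with $\operatorname{lds}(w)\le k$. Color position $i$ by the length $c_i\in[k]$ of the longest strictly decreasing subsequence ending there. If $i<j$ and $w_i>w_j$, then $c_j>c_i$. So $w$ is weakly increasing on each color class.

Let $e_c\in(\C^k)^{\otimes t}$ be the basis vector indexed by this coloring. By \eqref{eq:range}, the polynomial
\[
\Gamma\ \longmapsto\ \Gamma^{\otimes t}e_c=\sum_{u\in[d]^t}\Big(\prod_i\Gamma_{u_ic_i}\Big)e_u
\]
on $\C^{d\times k}$ takes values in the range of $Q_k$, so its coefficients lie there too. The coefficient of the monomial $\prod_i\Gamma_{w_ic_i}$ is $v_w=\sum_ue_u$, where $u$ runs over the distinct words obtained from $w$ by rearranging letters within color classes.

All these words have $\alpha_u=\alpha_w$, so $\rho^{\otimes t}v_w=\alpha_wv_w$. Since each color class of $w$ is already sorted, $w$ is the lexicographically first of them. Thus the vectors $v_w$ have distinct leading terms and are linearly independent. They span an invariant subspace of $\rho^{\otimes t}$, inside the range of $Q_k$, on which $\rho^{\otimes t}$ has trace $\sum_{\operatorname{lds}(w)\le k}\alpha_w$. This proves \eqref{eq:dominate}.

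Now draw $w$ with independent letters of law $\alpha$. Any $k$ given positions are strictly decreasing with probability at most $1/k!$. By \eqref{eq:dominate} and a union bound, for every $k\ge1$,
\[
\Pr[r\ge k]\le\Pr[\operatorname{lds}(w)\ge k]\le\binom tk\frac1{k!}\le\Big(\frac{e^2t}{k^2}\Big)^k.
\]
This is at most $2^{-k}$ when $k\ge4\sqrt t$. Summing over $k$ gives $\E r\le4\sqrt t+1\le5\sqrt t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Using smaller batches if necessary, assume $t\le d^2$, so that $\kappa=\sqrt t$. Lemmas~\ref{lem:variance} and~\ref{lem:rank} then give $\E\|Y-t\rho\|_F^2\le7d^2\sqrt t$. The batches are independent and $\E Y=t\rho$, so
\[
\E\|\bar\rho-\rho\|_1^2\le d\,\E\|\bar\rho-\rho\|_F^2\le\frac{7d^3}{mt^{3/2}}.
\]
Passing to a closest state at most doubles the error. Take $m=\lceil1008\,d^3/(t^{3/2}\eps^2)\rceil$. By Markov's inequality, Algorithm~1 has error at most $\eps/3$ with probability at least $3/4$. Since $t^{3/2}\le d^3$, it uses $mt=O(d^3/(\sqrt t\,\eps^2))$ copies.

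Finally, apply the usual median trick. Run Algorithm~1 independently $\lceil8\ln(1/\delta)\rceil$ times. Return an output that lies within $2\eps/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs are within $\eps/3$ of $\rho$. In that case each of these outputs qualifies. Any qualifying output is within $2\eps/3$ of one of them, and hence within $\eps$ of $\rho$.
\end{proof}

\section{Lower bound machinery}

For a state $\tau$ on $t$ copies, let $G=G(\tau)$ be the sum of its $t$ one-copy marginals. (For pure states, this is the matrix $G_1$ of \cite{CLL}.) Thus
\[
G\succeq0,\qquad\tr G=t,\qquad\tr(GA)=\tr\Big(\tau\sum_iA_i\Big)\quad\text{for all }A\in\C^{d\times d}.
\]
Let $J_i=\sum_{j\ne i}F_{ij}$ be the sum of the swaps involving copy $i$.

\begin{lemma}\label{lem:swap}
For every state $\tau$ on $t$ copies and every orthogonal projector $P$ on $\C^d$,
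\[
\tr(PG^2)\le t\tr P+\sum_{i=1}^t\tr(\tau J_iP_i).
\]
\end{lemma}
\begin{proof}
Choose a basis in which $P=\sum_{a\le k}E_{aa}$. Applying \eqref{eq:cs} with $A=I$ and $C=\sum_j(E_{ab})_j$ gives
\[
\tr(PG^2)=\sum_{a\le k}\sum_{b\le d}|\tr(GE_{ab})|^2\le\sum_{i,j=1}^t\tr\Big(\tau\sum_{a\le k}\sum_{b\le d}(E_{ba})_i(E_{ab})_j\Big).
\]
The inner double sum equals $kI$ if $i=j$, and $F_{ij}P_i$ if $i\ne j$.
\end{proof}

The two regimes of the tradeoff correspond to two choices of $P$.

\begin{corollary}\label{cor:batch}
Let $\rho$ be a state with $\|\rho\|\le\frac3{2d}$, and let $\tau$ be a random state with $\E\tau=\rho^{\otimes t}$. Then $\E G=t\rho$ and
\[
\E\|G-t\rho\|_F^2\le4t\min(\sqrt t,d).
\]
\end{corollary}
\begin{proof}
By linearity $\E G=t\rho$, so the left side equals $\E\tr G^2-t^2\tr\rho^2$. With $P=I$, Lemma~\ref{lem:swap} and \eqref{eq:cycles} give $\E\tr G^2\le td+t(t-1)\tr\rho^2$. This settles the case $t\ge d^2$.

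For $t\le d^2$, let $P$ project onto the eigenvectors of $G$ with eigenvalue above $\sqrt t$. Since $G\succeq0$ has trace $t$, we have $\tr P\le\sqrt t$ and $\tr((I-P)G^2)\le t^{3/2}$. By \eqref{eq:cs}, $|\tr(\tau J_iP_i)|^2\le\tr(\tau J_i^2)$. So Lemma~\ref{lem:swap} yields a bound in which $P$ no longer appears:
\[
\tr G^2\le2t^{3/2}+\sum_{i=1}^t\sqrt{\tr(\tau J_i^2)}.
\]
By \eqref{eq:cycles} and $F_{ij}^2=I$,
\[
\E\tr(\tau J_i^2)=(t-1)+(t-1)(t-2)\tr\rho^3\le t+\frac{9t^2}{4d^2}\le4t.
\]
Concavity of the square root now gives $\E\tr G^2\le4t^{3/2}$.
\end{proof}

\section{Proof of lower bound}

\subsection{Lower bound framework}

Fix a $t$-entangled protocol with $n$ copies. We will bound its success probability on a random state, so we may condition on its private randomness and treat it as deterministic. By adding empty rounds, with $t_j=0$, we may assume that it has exactly $n$ rounds.

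Represent each POVM by its density with respect to its own trace, so that every element has trace one. The transcript $z=(z_1,\dots,z_n)$ then has density
\[
p_\rho(z)=\prod_{j=1}^n\tr\big(M_j\,\rho^{\otimes t_j}\big)
\]
with respect to a finite measure $\mathrm dz$ that does not depend on $\rho$. Here $M_j$ is the element observed in round $j$, and $t_j$ is determined by $z_1,\dots,z_{j-1}$. The function $p_\rho(z)$ is a polynomial in $\rho$ whose coefficients are bounded uniformly in $z$. It is at least $(2d)^{-n}$ when $\rho\succeq I/(2d)$. So all integrands below are bounded, and integrals may be interchanged freely.

\begin{lemma}\label{lem:score}
Let $\rho$ be a state with spectrum in $[\frac1{2d},\frac3{2d}]$. There are Hermitian matrices $L=L_\rho(z)$ such that
\[
\frac{\mathrm d}{\mathrm dx}\Big|_{x=0}\log p_{\rho+xH}(z)=\tr(LH)\quad\text{for all traceless Hermitian }H,
\]
and $\E_{z\sim p_\rho}\|L\|_F^2\le16\,d^2\kappa n$.
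\end{lemma}
\begin{proof}
Define
\[
\tau_j=\frac{(\rho^{1/2})^{\otimes t_j}M_j(\rho^{1/2})^{\otimes t_j}}{\tr(M_j\rho^{\otimes t_j})},\qquad\xi_j=G(\tau_j)-t_j\rho,
\]
with $\xi_j=0$ in an empty round. Given the earlier outcomes, $\tau_j$ is a random state with mean $\rho^{\otimes t_j}$, because the POVM elements integrate to $I$. By Corollary~\ref{cor:batch}, $\xi_j$ has conditional mean zero and conditional mean square at most $4\kappa t_j$. Martingale differences are orthogonal, so $\E\|\sum_j\xi_j\|_F^2\le4\kappa n$.

Put $K=\rho^{-1/2}H\rho^{-1/2}$. Replacing $\rho$ by $\rho+xH$ multiplies the $j$th factor of $p_\rho(z)$ by $\tr(\tau_j(I+xK)^{\otimes t_j})$. The derivative of this at $x=0$ is $\tr(G(\tau_j)K)$, which equals $\tr(\xi_jK)$ because $\tr(\rho K)=\tr H=0$. So we may take $L=\rho^{-1/2}(\sum_j\xi_j)\rho^{-1/2}$, which satisfies $\|L\|_F\le2d\,\|\sum_j\xi_j\|_F$.
\end{proof}

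\subsection{Construction of hard distribution}

Let $d\ge2$ and $0<\eps\le1/12$. Let $Z$ be diagonal with $\lfloor d/2\rfloor$ entries $+1$, as many entries $-1$, and one zero if $d$ is odd. For a Haar random unitary $U$, set
\begin{equation}\label{eq:prior}
X=UZU^\dagger,\qquad\rho_X=\frac{I+6\eps X}d.
\end{equation}
Then $\tr X=0$, $\|X\|=1$, and $\|X\|_1\ge2d/3$. In particular, $\rho_X$ is a state to which Lemma~\ref{lem:score} applies.

For a smooth real function $f$ of $X$ and for $B\in\mathcal B$, define
\[
D_Bf(X)=\frac{\mathrm d}{\mathrm dx}\Big|_{x=0}f\big(e^{\mathrm ixB}Xe^{-\mathrm ixB}\big),\qquad\nabla f=(D_Bf)_{B\in\mathcal B}.
\]
Thus $D_B$ differentiates in the traceless Hermitian direction $\mathrm i[B,X]$.

\begin{fact}\label{fact:orbit}
The following hold.
\begin{enumerate}
\item[(a)] $\E_X[D_Bf]=0$.
\item[(b)] If $K$ is Hermitian and the derivative of $f$ at $X$ in each traceless Hermitian direction $H$ is $\tr(KH)$, then $|\nabla f(X)|\le2\|K\|_F$.
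\item[(c)] If $f(X)=\tr(AX)$ with $A$ Hermitian, then $\sum_BD_B^2f=-2d\,f$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (a) holds because the law of $X$ is invariant under conjugation. For (b), we have $D_Bf=\tr(B\,\mathrm i[X,K])$, so $|\nabla f|=\|[X,K]\|_F\le2\|K\|_F$. For (c), we have $D_B^2f=-\tr(A[B,[B,X]])$, and \eqref{eq:basis} gives $\sum_B[B,[B,X]]=2dX-2\tr(X)I=2dX$.
\end{proof}

\subsection{Correlation between the estimate and the state}

\begin{lemma}\label{lem:correlation}
Draw $X$ as in \eqref{eq:prior} and run the protocol on $\rho_X$. Let $A_z$ be any Hermitian matrix determined by the transcript $z$, with $\|A_z\|\le1$. Then
\[
\E\big[(\tr A_zX)^2\big]\le4+2304\,\frac{\kappa n\eps^2}d.
\]
\end{lemma}
\begin{proof}
For fixed $z$, regard $\ell=\tr(A_zX)$ and $p=p_{\rho_X}(z)$ as functions of $X$. By Fact~\ref{fact:orbit}(b) and Lemma~\ref{lem:score},
\begin{equation}\label{eq:gradients}
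|\nabla\ell|\le2\sqrt d,\qquad\E|\nabla\log p|^2\le\Big(\frac{12\eps}d\Big)^2\E\|L\|_F^2\le2304\,\kappa n\eps^2.
\end{equation}
By Fact~\ref{fact:orbit}(a), the product rule, and Fact~\ref{fact:orbit}(c),
\[
0=\sum_{B\in\mathcal B}\E_X\big[D_B(p\,\ell\,D_B\ell)\big]=\E_X\Big[p\,\big(\ell\,\nabla\ell\cdot\nabla\log p+|\nabla\ell|^2-2d\,\ell^2\big)\Big].
\]
Integrating over $z$ turns the right side into an expectation under the joint law of $(X,z)$. Therefore
\[
2d\,\E\ell^2\le4d+\E\big[2\sqrt d\,|\ell|\,|\nabla\log p|\big]\le4d+d\,\E\ell^2+\E|\nabla\log p|^2.
\]
Rearrange and apply \eqref{eq:gradients}.
\end{proof}

\subsection{Completing the lower bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $t\ge1$, $n\ge1$, and $0<\eps\le1/12$, and put $\eta=\kappa n\eps^2/d^3$.
\begin{enumerate}
\item[(a)] For $\rho$ drawn from \eqref{eq:prior}, every $t$-entangled protocol with $n$ copies satisfies
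\[
\Pr\big[\|\widehat\rho-\rho\|_1\le\eps\big]\le\frac{36}{d^2}+20736\,\eta.
\]
\item[(b)] There is a distribution over states under which every such protocol satisfies $\Pr[\|\widehat\rho-\rho\|_1\le\eps]\le C\eta^{2/7}$, where $C$ is an absolute constant.
\end{enumerate}
In particular, success probability $0.01$ requires $n=\Omega(d^3/(\kappa\eps^2))$, and $n=o(d^3/(\kappa\eps^2))$ forces success probability $o(1)$.
\end{theorem}

Part (a) is the main statement. Part (b) serves only to cover bounded $d$.

\begin{proof}
(a) Let $\widehat X=(d\widehat\rho-I)/(6\eps)$ and $A_z=\operatorname{sign}(\widehat X)$. If $\|\widehat\rho-\rho_X\|_1\le\eps$, then $\|\widehat X-X\|_1\le d/6$, and so
\[
\tr(A_zX)\ge\|\widehat X\|_1-\frac d6\ge\|X\|_1-\frac d3\ge\frac d3.
\]
By Markov's inequality, this has probability at most $9d^{-2}\,\E[(\tr A_zX)^2]$. Lemma~\ref{lem:correlation} gives the stated bound.

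(b) We may assume $\eta\le1$. If $d\ge\eta^{-1/7}$, use part (a). Otherwise we use the classical bound for estimating the bias of a coin. Take $\rho=\diag(q,1-q,0,\dots,0)$ with $q$ uniform in $[1/3,2/3]$. Then
\[
\rho^{\otimes n}=\sum_{k=0}^nb_k(q)\,\omega_k,\qquad b_k(q)=\binom nkq^k(1-q)^{n-k},
\]
where the states $\omega_k$ do not depend on $q$. Stirling's formula gives $b_k(q)=O(n^{-1/2})$, uniformly in $k$ and in $q\in[1/3,2/3]$. Success requires $|\widehat\rho_{11}-q|\le\eps$. Writing $\E_k$ for the expectation when the protocol is run on $\omega_k$, the success probability is therefore at most
\[
\sum_{k=0}^n\E_k\int_{1/3}^{2/3}3\,b_k(q)\,\mathbf 1\big\{|\widehat\rho_{11}-q|\le\eps\big\}\,\mathrm dq\le(n+1)\cdot6\eps\cdot O(n^{-1/2})=O(\eps\sqrt n).
\]
Finally, $\eps\sqrt n\le\sqrt{\eta d^3}\le\eta^{2/7}$.
\end{proof}

\end{document}
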